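\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Nearly tight conditional lower bounds for approximating the Euclidean minimum $k$-covering ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed dimension $n$, the smallest ball that covers $k$ of $m$ given points, or of $m$ given balls, can be approximated within a factor $1+\eps$ in time $\tO(m/\eps^{n-1})$ by searching a grid. Assuming the Strong Exponential Time Hypothesis, we prove that the exponent $n-1$ is optimal for balls, for every $n\ge2$, and that it cannot be lowered below $n-2$ for points, for every $n\ge3$. For points with $n\ge 3$ and $k=m/2$, where time $\tO(m+1/\eps^{n})$ is possible, the exponent cannot be lowered below $n-1$. The proof cancels the curvature of the covering ball by means of points placed on a constant number of lines.
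\end{abstract}

\section{Introduction}

Let $B(x,r)$ be the closed Euclidean ball in $\RR^n$ with center $x$ and radius $r$. We are given a set $\Pp$ of $m$ \emph{objects} $B(p_i,s_i)$, with $s_i\ge0$, and an integer $2\le k\le m$. The \emph{minimum $k$-covering ball} problem is
\begin{equation}\label{kball}
r_k(\Pp):=\begin{array}[t]{cl}
\min & r\\
\text{s.t.} & \|x-p_i\|+s_i\le r\quad\text{for at least $k$ indices } i.
\end{array}
\end{equation}
We speak of the problem \emph{for points} when all $s_i$ are zero, and \emph{for balls} in general. A $(1+\eps)$-approximation, for $0<\eps\le1$, is a ball of radius at most $(1+\eps)r_k(\Pp)$ that covers $k$ objects.

Unless we say otherwise, $n$ is a constant, the input objects are distinct, their data are integers of $\bigO(\log m)$ bits, and time is measured on a word RAM. The notation $\tO$ hides polylogarithmic factors.

\medskip

The case $k=m$ is the minimum covering ball (MB) problem. Pivoting algorithms for it were given by Fischer and Gärtner (2004) and by Dearing and Zeck (2009). Cavaleiro and Alizadeh (2017a) made the iterations of the latter algorithm faster. Their motivation was problem (\ref{kball}), which they went on to solve by branch and bound (Cavaleiro and Alizadeh 2017b).

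For points, problem (\ref{kball}) can be solved exactly in time $\tO(mk^{n-1})$ (Eppstein and Erickson 1994), and it is strongly NP-hard when $n$ is part of the input (Shenmaier 2015). It is therefore natural to accept an error $\eps$ in the radius. Approximation schemes that are linear in $m$ were given by Har-Peled and Mazumdar (2005) in the plane and by Har-Peled and Raichel (2015) in any fixed dimension. De Figueiredo and da Fonseca (2009) obtained time $\bigO(m/\eps^{n-1})$ for the version with a prescribed radius.

There are reasons to hope for a much smaller power of $1/\eps$. For the MB problem, core sets make the power independent of $n$ (Bădoiu et al.\ 2002). For the diameter and for $\eps$-kernels, the power is $n/2+\bigO(1)$ (Arya et al.\ 2017; Chan 2017). Behind such savings is the fact that a unit sphere is flat, up to an error $\eps$, on patches of width $\sqrt\eps$.

The lower bounds we know of do not exclude this saving for (\ref{kball}). Aronov and Har-Peled (2008) showed that finding a deepest point among discs is 3SUM-hard. Petručeņa (2026) showed that covering the most points by a unit ball takes time $m^{n-o(1)}$ under a hypothesis on affine degeneracy testing. Both results are about exact solutions. Munteanu et al.\ (2026) use affine degeneracy to treat halfspaces with an error in the number of covered points. Fischer (2026a) derived lower bounds for geometric problems from a hypothesis on arithmetic progressions. That hypothesis and the 3SUM hypothesis have since been refuted (Fischer 2026b; Alman and Vassilevska Williams 2026). Closest in spirit to our result is the work of Arya et al.\ (2006), who showed that the square-root saving fails for approximate spherical range counting. Their bound concerns data structures in the semigroup model, and does not apply to an optimization problem such as (\ref{kball}).

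\medskip

We assume the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001), in its randomized form: for each $\delta>0$ there is a $q$ such that no bounded-error algorithm decides the satisfiability of $q$-CNF formulas with $N$ variables in time $\bigO(2^{(1-\delta)N})$. Put
\begin{equation}\label{d}
d=n\ \text{ for balls},\qquad d=n-1\ \text{ for points},
\end{equation}
and suppose $d\ge2$. Our main result, Theorem~\ref{main}, is that under SETH a $(1+\eps)$-approximation requires time
\[
\left(\frac mk\cdot\frac1{\eps^{d}}\right)^{1-o(1)}
\]
whenever $m/2$, $k$ and $1/\eps$ are fixed powers of a common parameter, with $1/\eps\le k\le m/2$ and $k<1/\eps^d$. For balls this determines the best power of $1/\eps$ in a scheme that is nearly linear in $m$. For points it matches the upper bound up to one factor $1/\eps$. We do not remove this last factor, and the theorem says nothing about points in the plane.

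The usual way to prove hardness for balls is to use them as substitutes for halfspaces. This confines the center to a region of width $\sqrt\eps$, which contains only $\eps^{-n/2}$ distinguishable positions. We let the center move in a region of width $\eps^{\gamma}$, with $\gamma>0$ arbitrarily small, where curvature cannot be neglected. The main step is to show that $\bigO(1/\eps)$ points can give the number of covered objects any prescribed smooth shape on such a region, with an error of $\bigO(1)$ objects.

\smallskip

Section~\ref{sec:grid} reviews the upper bounds. Section~\ref{sec:sat} translates satisfiability into a question on a constant number of linear forms. Section~\ref{sec:curv} shows how to cancel the curvature. Section~\ref{sec:red} builds the hard instances, and Section~\ref{sec:res} derives the lower bounds.

\smallskip

The result also limits what fast iterations can achieve in branch and bound. Suppose that such a method for points spends $\bigO(m^\mu)$ time per node and stops at relative gap $1/m$. Under SETH, for $n\ge3$ and $\delta>0$, its worst-case number of nodes is not $\bigO(m^{n-1-\mu-\delta})$, whatever its branching and bounding rules.

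\section{The grid algorithm}\label{sec:grid}

The bounds of this section come from standard techniques, and the first is essentially that of de Figueiredo and da Fonseca (2009). We include them to show what the lower bounds should be compared with.

\begin{proposition}\label{upper}
A $(1+\eps)$-approximation can be found in time $\tO(m/\eps^{n-1})$ for balls. For points it can also be found in time $\tO(m+(m/k)/\eps^n)$.
\end{proposition}

\begin{proof}
It suffices to have a test that, given $r$, either covers $k$ objects with radius at most $(1+\eps/3)r$ or certifies $r_k>r$. Indeed $1/2\le r_k\le m^{\bigO(1)}$. Binary search in a sequence of radii with ratios at most $1+\eps/3$ then finds a failure followed by a success, and $(1+\eps/3)^2\le1+\eps$.

Put $\rho=\eps r/12$, and take a cubical grid of mesh $\Theta(\rho)$ that has a point within distance $\rho$ of every point of $\RR^n$.

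\begin{description}
\item[1. \emph{Scanning}:] Consider the balls $B(p_i,r+\rho-s_i)$, omitting those of negative radius. If $r_k\le r$, some grid point lies in $k$ of them, and any such grid point is the center of a solution of radius $r+\rho$. Each ball meets $\bigO(\eps^{1-n})$ grid lines parallel to the first axis, each in an interval. Sorting the endpoints on every line reveals a deepest grid point.

\item[2. \emph{Convolution}:] For points, move every $p_i$ to a nearest grid point. If $r_k\le r$, some grid point has $k$ moved points within distance $r+2\rho$, and any such grid point is the center of a solution of radius $r+3\rho$. Divide space into cubes of side $2r$. A cube matters only if it and its neighbors hold $k$ moved points, and there are at most $3^nm/k$ such cubes. The counts at the grid points of one cube form a convolution, which the fast Fourier transform computes in time $\tO(\eps^{-n})$.\qedhere
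\end{description}
\end{proof}

\section{Satisfiability via linear forms}\label{sec:sat}

We store a truth assignment in the digits of $d$ integers. Digit encodings are familiar from reductions to subset sum problems (Pătraşcu and Williams 2010; Abboud et al.\ 2019). Here almost no digits may be wasted. We leave a small fraction of them empty, in such a way that a few digits of each integer can be read through the empty digits of the others after a shift. The shift is found as in the classical construction of long runs of composite numbers.

\begin{lemma}\label{digits}
Fix integers $d\ge2$ and $q\ge3$, and a real $\eta>0$. There are nonzero vectors $v_1,\dots,v_J\in\ZZ^d$ with nonnegative entries, the first $d$ of which are the unit vectors $e_1,\dots,e_d$, with the following property. From a $q$-CNF formula with $N$ variables one can compute, in time $UN^{\bigO(1)}$, an integer $U$ with $2^{N/d}\le U=\bigO(2^{(1+\eta)N/d})$ and sets $A_1,\dots,A_J\subseteq\{0,\dots,U\}$, such that the formula is satisfiable if and only if the system
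\begin{equation}\label{system}
v_j^T\xi\in A_j,\qquad j=1,\dots,J,
\end{equation}
has a solution $\xi\in\ZZ^d$.
\end{lemma}

\begin{proof}
Choose $0<\gamma<1$ with $(1+\gamma)/(1-\gamma)\le1+\eta$. Take $2(d-1)q$ distinct primes larger than $d$ whose reciprocals sum to at most $\gamma$, and let $W$ be their product. Call an integer a \emph{gap} if one of these primes divides it. Among $W$ consecutive integers at most $\gamma W$ are gaps.

Choose an integer $g\ge1$ so large that the base $Z=d\,2^g$ satisfies $\log_2Z\le(1+\gamma)g$. Let $\Lambda$ be the least multiple of $W$ with $dg(1-\gamma)\Lambda\ge N$, and put $U=Z^{\Lambda+dW}$. Then $U$ has the stated size.

Let $X$ be the set of integers in $[0,Z^\Lambda)$ whose base-$Z$ digits are smaller than $2^g$ and vanish at every position that is a gap. A vector $\xi\in X^d$ has at least $N$ free bits, and we store each variable in one of them. Thus each $\xi\in X^d$ encodes an assignment, and every assignment occurs. Put $A_1=\dots=A_d=X$.

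The remaining vectors are
\[
v(\theta)=(Z^{\theta},Z^{2\theta},\dots,Z^{d\theta}),\qquad \theta=0,\dots,W-1.
\]
Let $\xi\in X^d$, and write $\xi_{i,\ell}$ for the digit of $\xi_i$ at position $\ell$, taken to be zero outside $0\le\ell<\Lambda$. The sum $v(\theta)^T\xi$ has no carries, because $d$ digits add up to less than $Z$. It is therefore smaller than $U$, and its digit at position $\ell+i\theta$ is
\begin{equation}\label{column}
\sum_{i'=1}^d\xi_{i',\,\ell+(i-i')\theta}.
\end{equation}
Say that $\theta$ \emph{exposes} $\ell$ if $\ell+j\theta$ is a gap for all integers $j$ with $0<|j|<d$. In that case (\ref{column}) equals $\xi_{i,\ell}$, for every $i$.

The variables of a clause occupy at most $q$ positions, and some $\theta$ exposes all of them. To see this, give each of the at most $2(d-1)q$ pairs $(\ell,j)$ its own prime, and require that this prime divide $\ell+j\theta$. As $j$ is invertible modulo the prime, the Chinese remainder theorem gives a solution $0\le\theta<W$. Assign the clause to such a $\theta$.

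The values of the variables in a clause assigned to $\theta$ now appear as specified bits of specified digits of $v(\theta)^T\xi$. Let the set paired with $v(\theta)$ consist of the integers in $\{0,\dots,U\}$ for which these bits satisfy all clauses assigned to $\theta$. The solutions of (\ref{system}) are exactly the encodings of satisfying assignments. There are $\bigO(N^q)$ distinct clauses, so the sets can be listed in time $UN^{\bigO(1)}$.
\end{proof}

The center of a ball is a real vector, so we need a version of (\ref{system}) that tolerates errors. For $t\in\RR$ and $A\subseteq\ZZ$ put
\[
\Delta(t,A)=\min\{1,\dist(t,A)\},
\]
with $\Delta(t,\emptyset)=1$. This function is $1$-Lipschitz in $t$. Let $\beta=1/(1+\max_j\|v_j\|_1)$, which does not depend on the formula.

\begin{lemma}\label{robust}
If (\ref{system}) has no solution, then $\sum_j\Delta(v_j^Tz,A_j)\ge\beta$ for every $z\in\RR^d$.
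\end{lemma}

\begin{proof}
Suppose the sum is smaller than $\beta$. Its first $d$ terms give a vector $\xi\in\ZZ^d$ with $\|\xi-z\|_\infty<\beta$. For each $j$, the integer $v_j^T\xi$ is then at distance less than $\beta\|v_j\|_1+\beta\le1$ from $A_j$. Hence it belongs to $A_j$, and $\xi$ solves (\ref{system}).
\end{proof}

\section{Cancelling the curvature via points on lines}\label{sec:curv}

We will represent each condition in (\ref{system}) by objects placed along a curve that leaves the covering ball. The number of them that are covered is a monotone function of the place where the curve leaves. The set $A_j$ can thus appear only as a small ripple on a large increasing term. Since the ball is curved, the large terms are nonlinear functions of the center, and their variation would hide the ripples. In this section we remove them.

\medskip

Fix a rational point $x_0\in\RR^n$. We consider covering balls close to $B(x_0,1)$, and write $h=x-x_0$.

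\begin{definition}[Track]
A \emph{track} is a family of objects $P(t)=B(p(t),s(t))$, depending smoothly on $t$ near $0$, such that $f(x,t)=\|x-p(t)\|+s(t)$ is smooth near $(x_0,0)$ and
\[
f(x_0,0)=1,\qquad \frac{\partial f}{\partial t}(x_0,0)>0.
\]
\end{definition}

By the implicit function theorem, a track has a smooth \emph{exit function} $\tau(x,r)$, with $\tau(x_0,1)=0$, such that
\begin{equation}\label{exit}
B(x,r)\text{ covers }P(t)\quad\Longleftrightarrow\quad t\le\tau(x,r)
\end{equation}
for all $(x,r,t)$ near $(x_0,1,0)$. We abbreviate $\tau(x,1)$ to $\tau(x)$.

For a unit vector $u$, the \emph{radial track} consists of the points $x_0+(1+t)u$. Its exit function satisfies
\begin{equation}\label{radial}
\tau_u(x)=u^Th-1+\sqrt{1-\|h\|^2+(u^Th)^2}=u^Th+\bigO(\|h\|^2).
\end{equation}

The next lemma is a curved version of the classical fact that polynomials are sums of ridge functions (see Pinkus 2015). Its summands are increasing near $0$, which will allow us to realize them by counting points.

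\begin{lemma}\label{jets}
Let $H$ be smooth near $x_0$ with $H(x_0)=0$, and let $K\ge1$ be an integer. There are a finite set $V$ of rational unit vectors and polynomials $\varphi_u$, $u\in V$, with $\varphi_u(0)=0$ and $\varphi_u'(0)>0$, such that
\[
\sum_{u\in V}\varphi_u(\tau_u(x))=H(x)+\bigO(\|h\|^{K+1}).
\]
If the Taylor coefficients of $H$ at $x_0$ are rational, the $\varphi_u$ can be chosen with rational coefficients.
\end{lemma}

\begin{proof}
By polarization, the $i$-th powers of linear forms span the homogeneous polynomials of degree $i$. Rational unit vectors are dense in the unit sphere, so their powers $(u^Th)^i$ already span this finite-dimensional space. Choose a finite set $V=-V$ that does so for each $i=1,\dots,K$.

Write $\nabla H(x_0)=\sum_u\lambda_uu$. Since $\sum_uu=0$, we may add the same integer to all $\lambda_u$ and make them positive. With $\varphi_u(t)=\lambda_ut$, the residual $H-\sum_u\varphi_u\circ\tau_u$ is $\bigO(\|h\|^2)$ by (\ref{radial}).

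Now suppose the residual is $\bigO(\|h\|^i)$, where $2\le i\le K$. Write its Taylor term of degree $i$ as $\sum_u\lambda_{u,i}(u^Th)^i$, and add $\lambda_{u,i}t^i$ to $\varphi_u$. By (\ref{radial}),
\[
\tau_u(x)^i=(u^Th)^i+\bigO(\|h\|^{i+1}),
\]
so the new residual is $\bigO(\|h\|^{i+1})$. The values $\varphi_u(0)$ and $\varphi_u'(0)$ have not changed. This proves the first claim by induction. Each $\tau_u$ has rational Taylor coefficients, so if $H$ does too, all the linear systems solved above are rational.
\end{proof}

\noindent From here on we use the following parameters:
\begin{itemize}
\item $\kappa\ge1$, a fixed integer, and $S$, an integer that tends to infinity;
\item $\sigma=1/S$, the scale of the region in which the center moves;
\item $M=S^{\kappa+2}$, so that $1/M$ is the scale of the ripples;
\item $L=S^{\kappa+3}$, so that $1/L$ is the spacing along a track.
\end{itemize}
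Note that $L=SM$ and $L\sigma=M$. Repeated objects are allowed until the last step of the reduction.

\begin{lemma}\label{realize}
Fix $\kappa$, tracks $P_1,\dots,P_J$ with exit functions $\tau_1,\dots,\tau_J$, and a function $G$ that is smooth near $x_0$ with $G(x_0)=0$. There is an integer $C_1$ for which the following holds for all large $S$ and all $A_1,\dots,A_J\subseteq\{0,\dots,S^\kappa\}$. Put
\[
D(x)=\sum_{j=1}^J\Delta\bigl(M\tau_j(x),A_j\bigr).
\]
There are an integer $N_0=\bigO(M)$ and a multiset $\Qq$ of $\bigO(M)$ objects, taken from the given tracks and from radial tracks and centered in $B(x_0,2)$, such that the number $F(x,r)$ of objects of $\Qq$ covered by $B(x,r)$ satisfies
\begin{equation}\label{count}
\bigl|F(x,r)-\bigl(N_0+L\,G(x)-S\,D(x)\bigr)\bigr|\le C_1
\end{equation}
whenever $\|x-x_0\|_\infty\le2\sigma$ and $1\le r\le1+4/L$.
\end{lemma}

\begin{proof}
No constant in this proof depends on $S$ or on the sets $A_j$. Apply Lemma~\ref{jets} to $H=G-\sum_j\tau_j$ with $K=\kappa+2$. This attaches a function $\varphi_u$ to each of finitely many radial tracks. To the track $P_j$ attach
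\[
\varphi_j(t)=t-\frac1M\,\Delta(Mt,A_j),
\]
which is nondecreasing and $2$-Lipschitz.

There is an integer $C$ such that $|\tau(x,r)|\le C\sigma$ for all these tracks and all $(x,r)$ in the stated range. For large $S$, the equivalence (\ref{exit}) holds for all such $(x,r)$ and all $|t|\le C\sigma$. Moreover, each attached function is nondecreasing and $\bigO(1)$-Lipschitz on $[-C\sigma,C\sigma]$.

For each track $P$, with attached function $\varphi$, and each integer $i$ with $-CM<i\le CM$, put into $\Qq$
\begin{equation}\label{mult}
\left\lfloor L\varphi\left(\frac iL\right)\right\rfloor-\left\lfloor L\varphi\left(\frac{i-1}L\right)\right\rfloor
\end{equation}
copies of $P(i/L)$. These multiplicities are nonnegative and bounded, so $|\Qq|=\bigO(M)$. Since $\|p(0)-x_0\|\le1$, all centers lie in $B(x_0,2)$ for large $S$.

By (\ref{exit}), the ball $B(x,r)$ covers the objects of this track with $i\le i^*$, where $i^*=\lfloor L\tau(x,r)\rfloor$. Their number telescopes to
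\[
\lfloor L\varphi(i^*/L)\rfloor-\lfloor L\varphi(-C\sigma)\rfloor.
\]
As $\tau$ is smooth and $r-1=\bigO(1/L)$, we have $i^*/L=\tau(x)+\bigO(1/L)$. The first term is therefore $L\varphi(\tau(x))+\bigO(1)$. Let $N_0$ be the sum of $-\lfloor L\varphi(-C\sigma)\rfloor$ over all tracks, which is $\bigO(M)$. Adding up the tracks gives
\begin{align*}
F(x,r)&=N_0+L\sum_j\tau_j(x)-S\,D(x)+L\sum_u\varphi_u(\tau_u(x))+\bigO(1)\\
&=N_0+L\,G(x)-S\,D(x)+\bigO(L\sigma^{\kappa+3})+\bigO(1).
\end{align*}
Since $L\sigma^{\kappa+3}=1$, this is (\ref{count}).
\end{proof}

\noindent\emph{Remark: If $G$ and the functions $\tau_j(x)$ have rational Taylor coefficients at $x_0$, then the $\varphi_u$ are fixed rational polynomials. In that case $N_0$ and all the multiplicities (\ref{mult}) can be computed exactly in time $\tO(M)$.}

\section{The reduction}\label{sec:red}

Let $d\ge2$ be as in (\ref{d}), and let $v_j$, $A_j$ and $U$ come from Lemma~\ref{digits}. Set $S=\lceil U^{1/\kappa}\rceil$. Every solution $\xi$ of (\ref{system}) then satisfies $\|\xi\|_\infty/M\le\sigma^2$.

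We need tracks whose exit functions are the linear forms of (\ref{system}) in suitable coordinates. More precisely, we choose $x_0$, the tracks and $G$ so that, for large $S$ and a constant $\beta'>0$, the following two properties hold.

\begin{description}
\item[(Y)] If (\ref{system}) has a solution, there is an $x$ with $\|x-x_0\|\le\sigma$ and $G(x)=D(x)=0$. For points, this $x$ also has $\|x\|=1$.
\item[(N)] If (\ref{system}) has no solution, then $S\,D(x)-L\,G(x)\ge\beta'S-\bigO(1)$ for all $x$ with $\|x-x_0\|_\infty\le2\sigma$. For points, we require this only when $\|x\|\le1+4/L$.
\end{description}

\subsection{The tracks for balls}

Inversion turns spheres through the origin into hyperplanes. Put $y=x/\|x\|^2$, let $y_0=(1,\dots,1)$, and let $x_0=y_0/n$ be its inverse. Take $G=0$. With $\alpha_j=v_j^Ty_0=\|v_j\|_1$, define
\[
p_j(t)=\frac{v_j}{2(\alpha_j+t)},\qquad s_j(t)=1-\|p_j(t)\|.
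\]
Since $\|p_j(0)\|\le1/2$, the radii are positive for $t$ near $0$. The ball $B(x,1)$ covers $P_j(t)$ if and only if
\[
\|x-p_j(t)\|\le\|p_j(t)\|
\iff \|x\|^2\le\frac{v_j^Tx}{\alpha_j+t}
\iff t\le v_j^T(y-y_0).
\]
Equality holds at $(x,t)=(x_0,0)$. So $f(x_0,0)=1$, and $f$ is smooth there because $\|x_0-p_j(0)\|=\|p_j(0)\|>0$.

To check that $\partial f/\partial t>0$, write $p_j=\lambda v_j$, where $\lambda$ has negative derivative in $t$. At $(x_0,0)$,
\[
\frac{\partial f}{\partial\lambda}=\frac{v_j^T(\lambda v_j-x_0)}{\|\lambda v_j-x_0\|}-\|v_j\|\le0.
\]
Equality would make $\lambda v_j-x_0$ a positive multiple of $v_j$ of length $\lambda\|v_j\|$, and so force $x_0=0$. Hence $P_j$ is a track, and
\[
\tau_j(x)=v_j^T(y-y_0).
\]

For (Y), let $x$ be the inverse of $y_0+\xi/M$, where $\xi$ solves (\ref{system}). Then $\|x-x_0\|=\bigO(\sigma^2)$ and $M\tau_j(x)=v_j^T\xi\in A_j$ for all $j$. For (N), Lemma~\ref{robust} with $z=M(y-y_0)$ gives $D(x)\ge\beta$.

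\subsection{The tracks for points}

The previous construction varies the radii $s_j$. For points we use instead the fact that two unit spheres meet inside a hyperplane. We give up one dimension to hold the center on the unit sphere about the origin. A point of high multiplicity at the origin will keep the center from leaving this sphere outward, and the function $G$ will penalize leaving it inward.

Regard $v_j\in\ZZ^{n-1}$ as a vector of $\RR^n$ with last entry $0$. Let $x_0$ be a rational unit vector with positive entries, so that $\alpha_j=v_j^Tx_0>0$. Define
\[
p_j(t)=\frac{2(\alpha_j+t)}{\|v_j\|^2}\,v_j,\qquad s_j(t)=0,\qquad G(x)=\|x\|^2-1.
\]
Then
\[
\|x-p_j(t)\|^2=\|x\|^2+\frac{4(\alpha_j+t)(t-v_j^Th)}{\|v_j\|^2}.
\]
At $(x,t)=(x_0,0)$ this equals $1$, and its derivative in $t$ is $4\alpha_j/\|v_j\|^2>0$. Hence $P_j$ is a track, and
\begin{equation}\label{pointexit}
\tau_j(x)=v_j^Th-\frac{\|v_j\|^2\,G(x)}{4(\alpha_j+\tau_j(x))}=v_j^Th+\bigO(|G(x)|).
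\end{equation}

For (Y), let $\xi$ solve (\ref{system}). Add $\xi/M$ to the first $n-1$ entries of $x_0$, and choose the last entry positive so that $\|x\|=1$. As the last entry of $x_0$ is positive, $\|x-x_0\|=\bigO(\sigma^2)$. We have $G(x)=0$, and (\ref{pointexit}) gives $M\tau_j(x)=v_j^T\xi\in A_j$.

For (N), apply Lemma~\ref{robust} to the first $n-1$ entries of $Mh$. By (\ref{pointexit}) and the Lipschitz property of $\Delta$, there is a constant $C_2\ge1$ with
\[
D(x)\ge\beta-C_2M|G(x)|.
\]
The assumption $\|x\|\le1+4/L$ gives $G(x)\le9/L$ for large $S$, and so $-G(x)\ge|G(x)|-18/L$. Using $D(x)\ge0$ and $L=SM$, we obtain
\[
S\,D(x)-L\,G(x)\ \ge\ S\left(\frac{D(x)}{C_2}+M|G(x)|\right)-18\ \ge\ \frac{\beta}{C_2}\,S-18.
\]

\subsection{Confining the center}

\begin{lemma}\label{gadget}
Let $d\ge2$ be as in (\ref{d}), and fix $q\ge3$ and $\eta>0$. From a $q$-CNF formula with a sufficiently large number $N$ of variables one can compute, in time $\tO(L)$, positive integers $k_0\le L=\bigO(2^{(1+\eta)N/d})$ and a multiset $\Rr$ of at most $L$ balls, respectively points, centered in $B(x_0,2)$, such that:
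\begin{itemize}
\item if the formula is satisfiable, some ball of radius $1$ covers $x_0$ and at least $k_0$ objects of $\Rr$;
\item otherwise, no ball of radius $1+4/L$ covers $k_0$ objects of $\Rr$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\eta'>0$ and $\kappa$ with $(1+\eta')(1+3/\kappa)\le1+\eta$, and use Lemma~\ref{digits} with $\eta'$. Then $L=\bigO(U^{1+3/\kappa})$ has the required size, and $N=\bigO(\log L)$.

Let $\Qq$, $N_0$ and $C_1$ be given by Lemma~\ref{realize} for the tracks above. In both constructions, $\tau_j(x)$ is a simple root of a polynomial equation in $(x,t)$ with rational coefficients. Its Taylor coefficients at $x_0$ are therefore rational, and the remark after Lemma~\ref{realize} applies. The centers are rational with $\bigO(\log L)$ bits, and each radius is either $0$ or given by the formula $1-\|p\|$.

Call the $2n$ points $x_0\pm(1-\sigma)e_i$ \emph{guards}. In the problem for points, the origin is one more guard. Let $\Gamma$ be the number of guards. Form $\Rr$ by adding $|\Qq|+1$ copies of each guard to $\Qq$, and put
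\[
k_0=\Gamma\,(|\Qq|+1)+\max\{0,\,N_0-C_1\}.
\]
Both $|\Rr|$ and $k_0$ are $\bigO(M)$, hence at most $L$ for large $N$.

\smallskip
\emph{Case 1.} The formula is satisfiable. Take $x$ from (Y). The ball $B(x,1)$ covers $x_0$ and all the guards, and $F(x,1)\ge N_0-C_1$ by (\ref{count}). So it covers at least $k_0$ objects.

\smallskip
\emph{Case 2.} The formula is unsatisfiable. Suppose that $B(x,r)$, with $r=1+4/L$, covers $k_0$ objects. A ball that misses a guard covers fewer than $\Gamma(|\Qq|+1)$ objects, so all guards are covered. It follows that
\[
\|x-x_0\|_\infty\le\sigma+4/L\le2\sigma,
\]
and for points also that $\|x\|\le1+4/L$. Moreover $F(x,r)\ge N_0-C_1$. Now (\ref{count}) gives $S\,D(x)-L\,G(x)\le2C_1$, which contradicts (N) for large $S$.
\end{proof}

\section{Complexity results}\label{sec:res}

\begin{theorem}\label{main}
Assume SETH. Fix $n$, let $d=n$ for balls and $d=n-1$ for points, and let $a\ge b\ge c\ge1$ be integers with $b<cd$. Consider the instances of (\ref{kball}) in $\RR^n$ with
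\[
m=2T^a,\qquad k=T^b,\qquad \eps=T^{-c},
\]
where $T\ge2$ is an integer. For no $\delta>0$ can a bounded-error algorithm find a $(1+\eps)$-approximation on these instances in time
\[
\bigO\left(\Bigl(\frac mk\cdot\frac1{\eps^d}\Bigr)^{1-\delta}\right).
\]
The same holds if only a number in $[r_k,(1+\eps)r_k]$ is required.
\end{theorem}

\begin{proof}
The assumptions imply $d\ge2$. Put $E=a-b+cd$, so that $(m/k)\eps^{-d}=2T^E$ and $a\le E-1$. An algorithm as in the statement runs in time $\bigO(T^{E-\zeta})$ for some rational $0<\zeta<1$. Put $\eta=\zeta/(2cd)$ and fix any $q\ge3$.

Given a $q$-CNF formula with $N$ variables, $N$ large, let $t$ be the least integer for which
\[
N_1=(a-b)t\quad\text{and}\quad N_2=\lfloor(1-\eta)cdt\rfloor
\]
satisfy $N_1+N_2\ge N$. Add unused variables to obtain equality. Put $T=2^t$, and note that $t=N/(E-\zeta/2)+\bigO(1)$.

For each of the $T^{a-b}$ assignments to the first $N_1$ variables, apply Lemma~\ref{gadget} to the resulting formula in the other $N_2$ variables. For large $N$,
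\[
L=\bigO\bigl(T^{(1-\eta^2)c}\bigr)\le 1/\eps\le k.
\]
Add $k-k_0$ copies of $x_0$ to the multiset. This gives a \emph{group} of at most $2k$ objects. If its formula is satisfiable, a ball of radius $1$ covers $k$ of them. Otherwise no ball of radius $1+4\eps\le1+4/L$ does.

Translate the $i$-th group by $10ie_1$. Continue the sequence with groups that consist of the single point $x_0+10ie_1$, until there are exactly $m$ objects. A ball of radius at most $2$ covers objects from at most one group. Hence $r_k\le1$ if the original formula is satisfiable, and $r_k>1+4\eps$ if it is not.

It remains to make the objects distinct and integral. Put $\omega=\eps/(2n+2)$, and round all coordinates and radii down to multiples of $\omega$. Number the objects $0,\dots,m-1$, and add $i\omega/m$ to the first coordinate of object $i$. The objects are now distinct, and points have remained points. Each quantity $\|x-p_i\|+s_i$ has changed by at most $(n+2)\omega\le\eps$, uniformly in $x$. Therefore
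\[
r_k\le1+\eps\ \text{ if the formula is satisfiable},\qquad r_k>1+3\eps\ \text{ otherwise}.
\]
Since $(1+\eps)^2\le1+3\eps$, any number in $[r_k,(1+\eps)r_k]$ tells the two cases apart. Scaling by $m/\omega$ turns the data into integers of $\bigO(\log m)$ bits, with a constant that does not depend on $q$.

The construction takes time $\tO(T^a)$, which is $\bigO(T^{E-\zeta})$. Satisfiability is thus decided in time
\[
\bigO(T^{E-\zeta})=\bigO\left(2^{N(E-\zeta)/(E-\zeta/2)}\right).
\]
The ratio in the exponent is smaller than $1$ and independent of $q$. This contradicts SETH.
\end{proof}

\begin{corollary}\label{cor}
Assume SETH, and let $d\ge2$ be as in (\ref{d}). Consider a $(1+\eps)$-approximation algorithm for (\ref{kball}), even one that works only for $k=m/2$.
\begin{itemize}
\item If it runs in time $\tO(m^\mu/\eps^{\nu})$, then $\mu+\nu\ge d$.
\item If it runs in time $\tO(m^\mu+1/\eps^{\nu})$ with $\mu<d$, then $\nu\ge d$.
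\end{itemize}
\end{corollary}

\begin{proof}
Take $a=b=c=1$ in Theorem~\ref{main}, so that $k=m/2=1/\eps$.
\end{proof}

Table~\ref{tab} compares Corollary~\ref{cor} with Proposition~\ref{upper}.

\begin{table}[ht]
\caption{Bounds on the best exponent $\nu$. The lower bounds assume SETH.}\label{tab}
\begin{center}
\begin{tabular}{llcc}
\hline\noalign{\smallskip}
Input & Running time & Lower bound & Upper bound\\
\noalign{\smallskip}\hline\noalign{\smallskip}
balls, $n\ge2$ & $\tO(m/\eps^\nu)$ & $n-1$ & $n-1$\\
points, $n\ge3$ & $\tO(m/\eps^\nu)$ & $n-2$ & $n-1$\\
points, $n\ge3$, $k=m/2$ & $\tO(m+1/\eps^\nu)$ & $n-1$ & $n$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{center}
\end{table}

The first two rows do not depend on $\eps$ being as small as $1/m$. Taking $b=c$ in Theorem~\ref{main} gives the same lower bounds for $\eps=\Theta(m^{-\gamma})$ and $k=1/\eps$, for every rational $0<\gamma\le1$.

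The lower bounds also hold for the problem with a prescribed radius $R$, in which a ball of radius $(1+\eps)R$ must cover as many objects as the best ball of radius $R$. With $R=1+\eps$ before scaling, such a ball covers $k$ objects of our instance if and only if the formula is satisfiable.

The missing factor $1/\eps$ for points comes from holding the center on a sphere. Whether it can be recovered, by a better reduction or by a better algorithm, remains open.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Abboud A, Bringmann K, Hermelin D, Shabtay D (2019) SETH-based lower bounds for Subset Sum and Bicriteria Path. In: Proc.\ SODA
\item Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783
\item Aronov B, Har-Peled S (2008) On approximating the depth and related problems. SIAM J Comput 38
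\item Arya S, da Fonseca GD, Mount DM (2017) Near-optimal $\eps$-kernel construction and related problems. In: Proc.\ SoCG
\item Arya S, Malamatos T, Mount DM (2006) On the importance of idempotence. In: Proc.\ STOC
\item Bădoiu M, Har-Peled S, Indyk P (2002) Approximate clustering via core-sets. In: Proc.\ STOC
\item Cavaleiro M, Alizadeh F (2017a) A faster dual algorithm for the Euclidean minimum covering ball problem. arXiv:1706.10256
\item Cavaleiro M, Alizadeh F (2017b) A branch-and-bound algorithm for the minimum radius $k$-enclosing ball problem. arXiv:1707.03387
\item Chan TM (2017) Applications of Chebyshev polynomials to low-dimensional computational geometry. In: Proc.\ SoCG
\item Dearing PM, Zeck CR (2009) A dual algorithm for the minimum covering ball problem in $\RR^n$. Oper Res Lett 37
\item Eppstein D, Erickson J (1994) Iterated nearest neighbors and finding minimal polytopes. Discrete Comput Geom 11
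\item de Figueiredo CMH, da Fonseca GD (2009) Enclosing weighted points with an almost-unit ball. Inf Process Lett 109
\item Fischer K, Gärtner B (2004) The smallest enclosing ball of balls: combinatorial structure and algorithms. Int J Comput Geom Appl 14
\item Fischer N (2026a) Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162
\item Fischer N (2026b) The hyperclique hypothesis is false. arXiv:2611.03880
\item Har-Peled S, Mazumdar S (2005) Fast algorithms for computing the smallest $k$-enclosing circle. Algorithmica 41
\item Har-Peled S, Raichel B (2015) Net and prune: a linear time algorithm for Euclidean distance problems. J ACM 62
\item Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. J Comput Syst Sci 62
\item Munteanu A, Omlor S, Phillips JM (2026) Hardness of high-dimensional linear classification. arXiv:2603.19061
\item Pătraşcu M, Williams R (2010) On the possibility of faster SAT algorithms. In: Proc.\ SODA
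\item Petručeņa K (2026) On a unit ball placement problem: covering the most points in fixed dimension. arXiv:2611.41110
\item Pinkus A (2015) Ridge Functions. Cambridge University Press
\item Shenmaier V (2015) Complexity and approximation of the smallest $k$-enclosing ball problem. European J Combin 48
\end{list}

\end{document}
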